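# Near-Optimal Learning of All Coefficients in Higher-Order Markov Random Fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many samples are needed to learn a binary Markov random field with $p$ variables, interactions of order at most $t$, and $\ell_1$-width at most $\lambda$. Existing guarantees with logarithmic dependence on $p$ cover only the maximal interactions, scale as $\epsilon^{-4}$ in the accuracy, and leave the exponential rate in $\lambda$ undetermined. We show that, for every $1\le s\le t$, estimating all $s$-body coefficients to accuracy $\epsilon$ with confidence $1-\delta$ takes
$$e^{2t\lambda}\,p^{\,t-s}\,\epsilon^{-2}\log(p/\delta)$$
samples. For $\lambda\ge1$, our upper and lower bounds differ by a factor $(1+\lambda)^2$ and a constant depending only on $t$. The upper bound is attained in polynomial time for fixed $t$, at any temperature and without sparsity. We also show that structure learning with minimum signal $\eta$ takes $e^{2t\lambda}\eta^{-2}\log(p/\delta)$ samples, up to the same factors. If each variable enters at most $D$ interactions, the factor $p^{t-s}$ becomes $\min(D^2,p^{t-s})$, and this is tight up to a further logarithm. The estimator is a weighted average of orthogonal scores with a sequentially fitted nuisance parameter. Its analysis rests on a dimension-free Bessel inequality for Gibbs measures of bounded width.

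## 1. Introduction and Motivation

### 1.1. Motivation

We observe $N$ independent draws of $X\in\{-1,1\}^p$ from the law
$$
P(x)\propto e^{H(x)},\qquad H(x)=\sum_{1\le |S|\le t}\theta_Sx_S,\qquad x_S=\prod_{j\in S}x_j. \tag{1.1}
$$
The order $t\ge2$ is fixed. The only restriction on the coefficients is a known bound $\lambda>0$ on the *width*:
$$
\max_i\sum_{S\ni i}|\theta_S|\le\lambda. \tag{1.2}
$$
A set $S$ is *maximal* if $\theta_S\neq0$ and $\theta_T=0$ for all $T\supsetneq S$. Klivans and Meka (2017) showed that if the maximal coefficients have magnitude at least $\eta$, the dependency graph can be learned from roughly $e^{O(t\lambda)}\eta^{-4}\log p$ samples. They also showed that all coefficients can be learned from roughly $e^{O(t\lambda)}p^{O(t)}\epsilon^{-4}$ samples.

These bounds leave three questions. Is the fourth power of the accuracy necessary? What is the right exponent in $\lambda$? What does it cost to learn the coefficients that are not maximal?

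We answer all three. Let $N_s^*$ be the least sample size at which some estimator satisfies $\max_{|S|=s}|\hat\theta_S-\theta_S|\le\epsilon$ with probability at least $1-\delta$ under every law obeying (1.1)–(1.2). For $\lambda\geq1$, $p\ge 2t$, $\delta\le1/4$ and $\epsilon\le c$, we prove
$$
c\,e^{2t\lambda}\,\frac{p^{t-s}\log(p/\delta)}{\epsilon^2}\ \le\ N_s^*\ \le\ C(1+\lambda)^2e^{2t\lambda}\,\frac{p^{t-s}\log(p/\delta)}{\epsilon^2}, \tag{1.3}
$$
where $c$ and $C$ depend only on $t$. Each step down from the top order therefore multiplies the sample complexity by $p$. The rest of this subsection explains the result informally.

**Example 1.1 (External Fields of an Ising Model).** Let $t=2$, and start from independent spins with mean $\mu_0\ne0$. Add to $H$ the term
$$\frac{\epsilon}{p-1}\,(x_1-\mu_0)\sum_{j\ne1}(x_j-\mu_0).$$
The width changes by $O(\epsilon)$, and the field $\theta_{\{1\}}$ moves by $\epsilon|\mu_0|$. Yet the Kullback–Leibler divergence between the two laws is only $O(\epsilon^2/p)$. Many weak couplings can thus imitate a field. By (1.3), $p\log p/\epsilon^2$ samples nevertheless suffice at fixed width, although the model has order $p^2$ parameters. ∎

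**The Cost of Passing through Prediction Error.** Given the other spins, $X_i$ follows a logistic regression whose coefficient vector has $\ell_1$ norm at most $\lambda$. In high dimensions, the best worst-case root mean squared prediction error in this model is of order $(\log p/N)^{1/4}$. The usual analysis converts prediction error into coefficient error, which produces the factor $\epsilon^{-4}$. For a non-maximal coefficient, the conversion also loses a power of $p$, and this loss is raised to the fourth power as well.

**Writing a Coefficient as a Weighted Average.** We instead express $\theta_S$ as a weighted average of the conditional log odds of one spin $i\in S$. We show that suitable weights exist with mean square $O(e^{2(t-1)\lambda}p^{t-s})$. They are a sum of up to $p^{t-s}$ dependent terms, so the triangle inequality would give only $p^{2(t-s)}$. The improvement comes from a Bessel inequality that needs no decay of correlations. Only existence is required, since a convex program can then find weights from the data.

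**The Role of Sequential Fitting.** We replace each unknown log odds by a score whose bias is quadratic in the error of a preliminary fit. The fit at observation $k$ uses only earlier responses, so the noise forms a martingale. The fit is also trained with the absolute values of the weights used in the final average. The regret of the training algorithm then bounds the total bias. That regret is of the same order as the noise, up to a factor $1+\lambda$.

### 1.2. Literature Overview

The paper draws on work about learning graphical models and about estimating functionals of high-dimensional regressions. We discuss the two in that order.

For Ising models, Santhanam and Wainwright (2012) gave information-theoretic bounds, and Bresler (2015) gave an efficient algorithm for arbitrary graphs of bounded degree. Vuffray et al. (2016) and Lokhov et al. (2018) obtained the rate $\epsilon^{-2}$ with polynomial dependence on the degree. Lokhov et al. point out that the optimal exponent in the width was unknown even for $t=2$. Without a degree bound, Wu, Sanghavi and Dimakis (2019) learn Ising couplings from $O(\lambda^2e^{12\lambda}\epsilon^{-4}\log(p/\delta))$ samples.

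For general $t$, the closest works are Klivans and Meka (2017), Vuffray, Misra and Lokhov (2020), and Zhang et al. (2020). Their guarantees with logarithmic dependence on $p$ concern the structure or the maximal interactions, and have the fourth-power rate. Hamilton, Koehler and Moitra (2017) assume bounded degree. Haah, Kothari and Tang (2022) obtain $\epsilon^{-2}$ for a known structure of bounded degree.

Less is known about non-maximal coefficients. Gaitonde and Mossel (2024) and Chandrasekaran and Klivans (2024) recover Ising fields from the couplings, losing a factor of order $p$ in accuracy. Jayakumar et al. (2026) observe that the curvature argument for couplings fails for fields, and impose a degree bound. We know of no earlier matching bounds for these coefficients under (1.2) alone.

Our estimator combines several existing devices.

- Scores that are locally insensitive to a nuisance parameter go back to Neyman (1959). Chernozhukov et al. (2018) develop their use with out-of-sample nuisance fits.
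- Sequential forms of sample splitting appear in Luedtke and van der Laan (2016) and Shi et al. (2021).
- Weights obtained from a convex balancing program are used by Javanmard and Montanari (2014), Athey, Imbens and Wager (2018), and Hirshberg and Wager (2021). Guo et al. (2021) pair such a program with inverse-variance logistic residuals, under sparsity.
- The preliminary fit is the exponentiated gradient method of Kivinen and Warmuth (1997). Klivans and Meka (2017) introduced multiplicative updates to the present problem.

The new elements are the Bessel inequality (Lemma 2.3) and the control of the weighted bias by regret (Theorem 3.1). The former is related to variance lower bounds for linear forms in Ising models; see Dagan et al. (2021). The elbow that we find in sparse models parallels results on linear functionals in Gaussian models by Collier, Comminges and Tsybakov (2017); see also Cai and Guo (2017).

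**Plan of the Paper.** Section 2 constructs the score and the population weights. Section 3 gives a general result for logistic regression, and Section 4 applies it to Markov random fields. Section 5 states the lower bounds. All proofs are in the appendix.

**Notation.** We put $K=e^{2\lambda}$ and $d=t-1$, and write $\mathbb E_N$ for the sample average. Positive constants $c,C$ depend only on $t$ unless stated otherwise. For $f=\sum_Vf_Vx_V$, let $\|f\|_1=\sum_V|f_V|$. The vector $x^B$ is $x$ with the coordinates in $B$ flipped. The discrete derivative is
$$\partial_Uf(x)=2^{-|U|}\sum_{B\subseteq U}(x^B)_U\,f(x^B),$$
so that $\partial_Ux_V=x_{V\setminus U}1\{U\subseteq V\}$. Running times count arithmetic operations and evaluations of elementary functions.

## 2. Construction of Scores and Representers

### 2.1. An Orthogonal Score for the Log Odds

For $y\in\{-1,1\}$ and $v\in\mathbb R$, let
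$$
\varphi(y,v)=(y-\tanh v)\cosh^2v=\tfrac12\,y\,(1+e^{-2yv}).
$$
If $\mathrm EY=\tanh u$ and $v$ is a guess of $u$, then $v+\varphi(Y,v)$ is the working response of iteratively reweighted least squares. Its mean equals $u$ to first order in $u-v$. We need a global form of this property.

**Lemma 2.1 (Bias and Variance of the Score).** *Let $Y\in\{-1,1\}$ have mean $\tanh u$, and let $|v|\le\lambda$. Put $\Delta=u-v$ and $\mu=\mathrm E\varphi(Y,v)$. Then $|\varphi(Y,v)|\le K$, and*
$$
|\mu-\Delta|\le2\mu\Delta,\qquad \mathrm E\varphi(Y,v)^2\le K\left(\tfrac32+2\mu\Delta\right).
$$

Both bounds involve the nonnegative quantity $\mu\Delta$. This is the expected one-step regret of an online learner that uses $\varphi$ as its gradient.

### 2.2. Representers for the Coefficients

Let $P$ obey (1.1)–(1.2). Define
$$
g_B(x)=H(x^B)-H(x),\qquad \rho_U(x)=2^{-|U|}\,x_U\sum_{B\subseteq U}e^{g_B(x)}.
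$$

**Lemma 2.2 (Integration by Parts).** *For every $U$ and $f$, $\mathrm E[\rho_Uf]=\mathrm E[\partial_Uf]$. Moreover, $\mathrm Ee^{g_B}=1$, $\mathrm E|\rho_U|=1$ and $|\rho_U|\le K^{|U|}$.*

Under a product measure, the functions $\rho_U$ are orthogonal. They remain nearly orthogonal under every law of bounded width.

**Lemma 2.3 (Bessel Inequality at Any Temperature).** *For all real numbers $(q_U)_{|U|\le d}$,*
$$
\mathrm E\Big(\sum_{|U|\le d}q_U\rho_U\Big)^2\le CK^d\sum_{|U|\le d}q_U^2.
$$

By duality, this says that $\sum_{|U|\le d}(\mathrm E\partial_Uf)^2\le CK^d\,\mathrm Ef^2$ for every $f$.

It remains to pass from mean derivatives to coefficients. For a probability measure $\nu$ on the cube, define recursively
$$
c_\emptyset(\nu)=1,\qquad c_U(\nu)=-\sum_{B\subsetneq U}c_B(\nu)\int x_{U\setminus B}\,d\nu. \tag{2.1}
$$

**Lemma 2.4 (Inversion).** *We have $|c_U(\nu)|\le C$ for $|U|\le t$. For every polynomial $f$ of degree at most $t$ and every $S$,*
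$$
f_S=\sum_{T\supseteq S,\ |T|\le t}c_{T\setminus S}(\nu)\int\partial_Tf\,d\nu.
$$

## 3. Root-$N$ Estimation in $\ell_1$-Bounded Logistic Regression

### 3.1. Definition of the Estimator

Let $(Y_k,Z_k)_{k=1}^N$ be independent copies of $(Y,Z)\in\{-1,1\}\times[-1,1]^m$.

**Assumption 3.1 (Logistic Model).** $\mathrm E[Y\mid Z]=\tanh(Z'w^*)$ for some $w^*$ with $\|w^*\|_1\le\lambda$.

Let $a(\cdot)$ be a known function with values in $[-1,1]^m$. The target is $\tau=\bar a'w^*$, where $\bar a=\mathbb E_N[a(Z)]$. A constant function $a$ gives a fixed linear functional of $w^*$.

**Assumption 3.2 (Existence of a Representer).** For a known $A\ge4$, there is a random variable $\alpha=\alpha(Y,Z)$ with
$$\mathrm E[\alpha Z]=\mathrm E[a(Z)],\qquad |\alpha|\le A/4,\qquad \mathrm E\alpha^2\le A/4.$$

The function $\alpha$ need not be known, and we never estimate it. Neither $\alpha$ nor $w^*$ is assumed to be sparse.

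**Definition 3.1 (Balanced Sequential Estimator).** Fix $L\ge\max(1,\log 2m)$, and put $b=\sqrt{NKA/L}$.

1) Using only $Z_1,\dots,Z_N$, search for $\gamma\in\mathbb R^N$ such that
$$
\max_k|\gamma_k|\le A,\qquad \frac1N\sum_k\gamma_k^2\le A,\qquad \Big\|\frac1N\sum_k\gamma_kZ_k-\bar a\Big\|_\infty\le3\sqrt{\frac{AL}N}. \tag{3.1}
$$
Use the ellipsoid method, run long enough to succeed whenever the feasible set contains a cube of half-width $N^{-1/2}$. If it fails, output $0$.

2) Set $G_0=0\in\mathbb R^m$. For $k=1,\dots,N$, compute
$$
w_{k,j}=\frac{\lambda\sinh G_{k-1,j}}{\sum_{l}\cosh G_{k-1,l}},\qquad v_k=Z_k'w_k,\qquad G_k=G_{k-1}+\frac{|\gamma_k|}{b}\,\varphi(Y_k,v_k)\,Z_k.
$$

3) Output
$$
\hat\tau=\frac1N\sum_{k=1}^N\gamma_k\{v_k+\varphi(Y_k,v_k)\}.
$$

Step 1 takes time polynomial in $N$, $m$ and $\log A$ (Grötschel, Lovász and Schrijver, 1988). The other steps take time $O(Nm)$.

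### 3.2. Finite-Sample Properties

**Theorem 3.1 (Properties of the Estimator).** *Suppose that Assumptions 3.1 and 3.2 hold, and that*
$$h:=\sqrt{KAL/N}\le\frac1{12(1+\lambda)}.$$
*Then, with probability at least $1-7me^{-L}$,*
$$|\hat\tau-\tau|\le35(1+\lambda)h.$$

**Remark 3.1 (Sample Size).** For $\epsilon\le1$, the condition $N\ge35^2(1+\lambda)^2KAL/\epsilon^2$ implies both the hypothesis on $h$ and an error bound of $\epsilon$. No additional minimum sample size is needed.

## 4. Estimation in Markov Random Fields

Throughout this section, $P$ obeys (1.1)–(1.2), $p\ge2$, $\epsilon\in(0,1]$ and $\delta\in(0,1)$. For a nonempty set $S$ with $|S|\le t$, let $i=\min S$ and take
$$
Y=X_i,\qquad Z=(X_V)_{V\not\ni i,\ |V|\le d},\qquad w_V^*=\theta_{V\cup\{i\}},\qquad L=\log(7p^{2t}/\delta). \tag{4.1}
$$
Since $\mathrm E[X_i\mid X_{-i}]=\tanh\partial_{\{i\}}H(X)$, Assumption 3.1 holds with $m\le p^d$.

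### 4.1. Maximal Interactions and Structure Learning

Define the *average interaction* $\bar\beta_S=\mathbb E_N[\partial_SH]$. It equals $\theta_S$ if no strict superset of $S$ has a nonzero coefficient. It vanishes unless $S$ is contained in a maximal set. Let $\hat\beta_S$ be the estimator of Definition 3.1 with $a_V=\partial_{S\setminus\{i\}}x_V$ and $A=4K^d$.

**Theorem 4.1 (Estimation of Average Interactions).** *If $N\ge C(1+\lambda)^2e^{2t\lambda}\epsilon^{-2}\log(p/\delta)$, then with probability at least $1-\delta$,*
$$\max_{1\le|S|\le t}|\hat\beta_S-\bar\beta_S|\le\epsilon.$$

Following Klivans and Meka (2017), call the model *$\eta$-identifiable* if $|\theta_S|\ge\eta$ for every maximal $S$. The dependency graph joins two vertices when they lie in a common maximal set.

**Corollary 4.1 (Structure Learning).** *Let the model be $\eta$-identifiable with $\eta\le1$, and let $N\ge C(1+\lambda)^2e^{2t\lambda}\eta^{-2}\log(p/\delta)$. With probability at least $1-\delta$, the inclusion-maximal members of $\{S:|\hat\beta_S|>\eta/2\}$ are exactly the maximal sets of the model.*

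### 4.2. Coefficients of Every Size

Call the model *$D$-sparse* if every vertex belongs to at most $D\ge1$ sets $S$ with $\theta_S\ne0$. The value $D=\infty$ is allowed and imposes no restriction.

**Theorem 4.2 (Estimation of the $s$-Body Coefficients).** *Let $1\le s\le t$, and let the model be $D$-sparse for a known $D\le\infty$. There is an estimator, computable in time polynomial in $N$ and $p^t$, with the following property. If*
$$
N\ge C(1+\lambda)^2e^{2t\lambda}\,\frac{\min(D^2,p^{t-s})\log(p/\delta)}{\epsilon^2},
$$
*then $\max_{|S|=s}|\hat\theta_S-\theta_S|\le\epsilon$ with probability at least $1-\delta$.*

When $p^{t-s}\le D^2$, the estimator applies Definition 3.1 directly to $\theta_S$. Otherwise, it thresholds the $\hat\beta_T$ and applies Lemma 2.4.

**Remark 4.1 (Computation).** We solve a separate problem for each $S$. The running time is polynomial for fixed $t$, but it exceeds the $O(Np^t)$ of Klivans and Meka (2017).

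## 5. Lower Bounds

The following bounds apply to all estimators, efficient or not. In this section, $c$ depends only on $t$ and $\min(\lambda,1)$.

**Theorem 5.1 (Minimax Lower Bounds).** *Let $1\le s\le t$, $p\ge2t$, $2^{t-1}\le D\le\infty$, $\delta\le1/4$ and $\epsilon\le c$. Suppose that an estimator based on $N$ samples satisfies $\max_{|S|=s}|\hat\theta_S-\theta_S|\le\epsilon$ with probability at least $1-\delta$ under every $D$-sparse law obeying (1.1)–(1.2).*

*(a) If $D=\infty$ or $s=t$, then*
$$N\ge c\,e^{2t\lambda}p^{t-s}\epsilon^{-2}\log(p/\delta).$$

*(b) If $s<t$, then*
$$N\ge c\,e^{2t\lambda}\min(D^2,p^{t-s})\,\epsilon^{-2}\log\big(e+p^{t-s}/D^2\big).$$

**Corollary 5.1 (Lower Bound for Structure Learning).** *Let $p\ge2t$, $\delta\le1/4$ and $\eta\le c$. Recovering the dependency graph of every $\eta$-identifiable model with probability at least $1-\delta$ requires $N\ge c\,e^{2t\lambda}\eta^{-2}\log(p/\delta)$.*

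Theorems 4.2 and 5.1(a) give (1.3). Taking the largest of these requirements over $s$, the whole parameter vector takes $\Theta(p^{t-1}\epsilon^{-2}\log(p/\delta))$ samples at fixed $t$ and $\lambda$.

**Remark 5.1 (Remaining Gaps).** We have not determined whether the factor $(1+\lambda)^2$ is necessary. For finite $D$, $s<t$ and fixed $\delta$, the logarithms in Theorems 4.2 and 5.1(b) have the same order when $p^{t-s}/D^2$ is at least a fixed positive power of $p$. Otherwise, they differ by at most a factor of order $\log p$.

## Appendix: Proofs of Results

### A.1. Useful Lemmas

**Lemma A.1 (Exponential Inequality).** *Let $\zeta_1,\dots,\zeta_N$ be adapted random variables with $|\zeta_k|\le1$, and let $\mathrm E_{k-1}$ denote expectation given the past. With probability at least $1-e^{-L}$,*
$$\sum_k(\zeta_k-\mathrm E_{k-1}\zeta_k)\le\sum_k\mathrm E_{k-1}\zeta_k^2+L.$$

**Proof.** Since $e^x\le1+x+x^2$ for $|x|\le1$, we have $\mathrm E_{k-1}e^{\zeta_k}\le\exp(\mathrm E_{k-1}\zeta_k+\mathrm E_{k-1}\zeta_k^2)$. Hence $\exp\sum_k(\zeta_k-\mathrm E_{k-1}\zeta_k-\mathrm E_{k-1}\zeta_k^2)$ has mean at most one. Apply Markov's inequality. ∎

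We also use two published results.

**Lemma A.2 (Bonami's Lemma; O'Donnell, 2014, Chapter 9).** *A polynomial $f$ of degree at most $t$ in independent uniform signs satisfies $\mathrm Ef^4\le9^t(\mathrm Ef^2)^2$.*

**Lemma A.3 (Sampling without Replacement; Hoeffding, 1963, Theorem 4).** *Let $\mathcal A,\mathcal A'$ be independent uniform $\ell$-subsets of a set of size $M$. For $\kappa\ge0$,*
$$\mathrm Ee^{\kappa|\mathcal A\cap\mathcal A'|}\le\{1+(\ell/M)(e^\kappa-1)\}^\ell\le\exp\{\ell^2(e^\kappa-1)/M\}.$$

### A.2. Proof of Lemma 2.1

First, $|\varphi|\le(1+e^{2\lambda})/2\le K$. Let $\pi_\pm=\mathrm P(Y=\pm1)$, so that $\pi_+e^{-2v}=\pi_-e^{2\Delta}$ and $\pi_-e^{2v}=\pi_+e^{-2\Delta}$. With $W=-2Y\Delta$, these identities give
$$
\mu=-\tfrac12\mathrm E[Y(e^W-1)],\qquad \mathrm E|\varphi|=\tfrac12(1+\mathrm Ee^W).
$$
Also $\Delta=-\frac12\mathrm E[YW]$ and $\mu\Delta=\frac14\mathrm E[W(e^W-1)]$.

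For all real $x$, we have $0\le e^x-1-x\le x(e^x-1)$. Therefore
$$|\mu-\Delta|\le\tfrac12\mathrm E[e^W-1-W]\le2\mu\Delta.$$

Next, $e^x\le2+x(e^x-1)$. For $x\le1$ this follows from the previous scalar inequality, and for $x\ge1$ it is immediate. Thus $\mathrm E|\varphi|\le\frac32+2\mu\Delta$. The bound $\mathrm E\varphi^2\le K\,\mathrm E|\varphi|$ completes the proof. ∎

### A.3. Proof of Lemma 2.2

Since $P(x)e^{g_B(x)}=P(x^B)$, we have $\mathrm E[e^{g_B(X)}F(X)]=\mathrm E[F(X^B)]$ for every $F$. Take $F=x_Uf$ and average over $B\subseteq U$ to get the first claim. Take $F=1$ to get $\mathrm Ee^{g_B}=1$ and hence $\mathrm E|\rho_U|=1$. Finally,
$$g_B=-2\sum_{V:\ |V\cap B|\text{ odd}}\theta_Vx_V, \tag{A.1}$$
so $\|g_B\|_1\le2|B|\lambda$ and $|\rho_U|\le K^{|U|}$. ∎

### A.4. Proof of Lemma 2.3

The matrix $\Sigma_{TU}=\mathrm E[\rho_T\rho_U]$, indexed by sets of size at most $d$, is symmetric. Its operator norm is therefore at most its largest absolute row sum. We fix $T$ and show that $\sum_U|\Sigma_{TU}|\le CK^d$.

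**Step 1.** (Influential vertices.) Put
$$\omega_j=\sum_{V\ni j,\ V\cap T\ne\emptyset}|\theta_V|,\qquad I=T\cup\{j:\omega_j>\lambda/(4d)\}.$$
By (1.2), $\sum_j\omega_j\le td\lambda$. Hence $|I|\le d+4td^2$.

Split each $U$ into $U_1=U\cap I$ and $U_2=U\setminus I$. At most $2^{|I|}$ sets $U$ have $U_2=\emptyset$. Each of them satisfies $|\Sigma_{TU}|\le K^d\,\mathrm E|\rho_T|=K^d$.

If $U_2\ne\emptyset$, then $|U_1|\le d-1$. Using Lemma 2.2 twice,
$$
|\Sigma_{TU}|=|\mathrm E[\partial_{U_1}\partial_{U_2}\rho_T]|=|\mathrm E[\rho_{U_1}\partial_{U_2}\rho_T]|\le K^{d-1}\,\mathrm E|\partial_{U_2}\rho_T|.
$$
Since $U_2\cap T=\emptyset$, we have $|\partial_{U_2}\rho_T|\le2^{-|T|}\sum_{B\subseteq T}|\partial_{U_2}e^{g_B}|$. There are at most $2^{|I|}$ choices of $U_1$. It thus suffices to show, for each $B\subseteq T$, that
$$
\sum_{U_2}\mathrm E|\partial_{U_2}e^{g_B}|\le CK, \tag{A.2}
$$
where $U_2$ ranges over nonempty sets of size at most $d$ disjoint from $I$.

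**Step 2.** (A pointwise bound.) Write $f=g_B=\sum_Vf_Vx_V$. Fix $U_2$ and split $f=f^{(1)}+f^{(2)}$, where $f^{(1)}$ collects the monomials that meet $U_2$. By (A.1),
$$\|f^{(1)}\|_1\le2\sum_{j\in U_2}\omega_j\le\lambda/2.$$
The function $f^{(2)}$ does not depend on the coordinates in $U_2$, so
$$|\partial_{U_2}e^f|=e^{f^{(2)}}|\partial_{U_2}e^{f^{(1)}}|\le e^{f+\lambda/2}\,|\partial_{U_2}e^{f^{(1)}}|.$$

Expand $e^{f^{(1)}}$ in its power series. The derivative $\partial_{U_2}(x_{V_1}\cdots x_{V_n})$ has absolute value at most one, and it vanishes unless $V_1,\dots,V_n$ cover $U_2$. In that case, some $l$ of these sets already cover $U_2$, with $1\le l\le d$. Define
$$\Pi_l(U_2)=\sum_{(V_1,\dots,V_l):\ U_2\subseteq V_1\cup\dots\cup V_l}|f_{V_1}\cdots f_{V_l}|.$$
Summing over the positions of the covering sets gives
$$
|\partial_{U_2}e^{f^{(1)}}|\le\sum_{l=1}^d\sum_{n\ge l}\frac1{n!}\binom nl\Pi_l(U_2)\,(\lambda/2)^{n-l}\le e^{\lambda/2}\sum_{l=1}^d\Pi_l(U_2).
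$$

**Step 3.** (Summation.) A given $l$-tuple covers at most $2^{tl}$ sets, and $\|f\|_1\le2d\lambda$. Hence $\sum_{U_2}\Pi_l(U_2)\le(2^{t+1}d\lambda)^l$. Since $\mathrm Ee^f=1$, the left side of (A.2) is at most
$$e^\lambda\sum_{l=1}^d(2^{t+1}d\lambda)^l\le Ce^{2\lambda},$$
where we used $\lambda^l\le l!\,e^\lambda$. This proves (A.2). ∎

### A.5. Proof of Lemma 2.4

All moments in (2.1) lie in $[-1,1]$, so the bound on $c_U$ follows by induction on $|U|$. By linearity, it suffices to check the identity for $f=x_V$. If $S\not\subseteq V$, both sides vanish. Otherwise, the right side is
$$\sum_{B\subseteq V\setminus S}c_B(\nu)\int x_{(V\setminus S)\setminus B}\,d\nu,$$
which equals $1\{V=S\}$ by (2.1). ∎

### A.6. Proof of Theorem 3.1

Step 1 shows that weights are found. Steps 2–4 analyze the estimator given the design. Note that $h\le1$ implies $AL\le N$.

**Step 1.** (Feasibility.) Let $\alpha_k=\alpha(Y_k,Z_k)$. For each $j$, the variable $\alpha_kZ_{k,j}-a_j(Z_k)$ has mean zero, magnitude at most $A/2$, and second moment at most $A$. Apply Lemma A.1 to its multiples by $\pm\sqrt{L/(NA)}$, and also to $16\alpha_k^2/A^2\in[0,1]$. With probability at least $1-(2m+1)e^{-L}$,
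$$
\Big\|\frac1N\sum_k\alpha_kZ_k-\bar a\Big\|_\infty\le2\sqrt{\frac{AL}N},\qquad \frac1N\sum_k\alpha_k^2\le\frac A2+\frac{A^2L}{16N}\le\frac{9A}{16}.
$$
On this event, every $\gamma$ with $\max_k|\gamma_k-\alpha_k|\le N^{-1/2}$ satisfies (3.1). So the search succeeds.

The search itself depends only on $Z_1,\dots,Z_N$. From now on, we condition on any design for which it succeeds. Then $\gamma$ is fixed, and the $Y_k$ are independent with means $\tanh u_k$, where $u_k=Z_k'w^*$. Each $v_k$ is a function of $Y_1,\dots,Y_{k-1}$, and $|v_k|\le\|w_k\|_1\le\lambda$.

**Step 2.** (Concentration.) Put $\varphi_k=\varphi(Y_k,v_k)$, $\mu_k=\mathrm E_{k-1}\varphi_k$, $\Delta_k=u_k-v_k$ and $\xi_k=|\gamma_k|\varphi_k/b$. Define
$$
R=\frac1b\sum_k|\gamma_k|\mu_k\Delta_k,\qquad Q=\sum_k\mathrm E_{k-1}\xi_k^2.
$$
We have $NKA/b^2=L$ and $KA/b=bL/N=h$. In particular, $|\xi_k|\le h\le1$. By Lemma 2.1 and (3.1),
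$$
Q\le\frac K{b^2}\sum_k\gamma_k^2\left(\tfrac32+2\mu_k\Delta_k\right)\le\tfrac32L+2hR. \tag{A.3}
$$
Since $|\Delta_k|\le2\lambda$, Lemma A.1 applies to the four sequences $\pm\gamma_k\varphi_k/b$, $\xi_k^2$ and $-\xi_k\Delta_k/(2\lambda)$. With probability at least $1-4e^{-L}$,
$$
\frac1b\Big|\sum_k\gamma_k(\varphi_k-\mu_k)\Big|\le Q+L,\qquad \sum_k\xi_k^2\le2Q+L,\qquad R\le\sum_k\xi_k\Delta_k+2\lambda(Q+L). \tag{A.4}
$$
We work on this event.

**Step 3.** (Regret.) Let $\Phi(G)=\log\sum_j2\cosh G_j$. Then $w_k=\lambda\nabla\Phi(G_{k-1})$ and $\Phi(0)=\log2m\le L$. The second derivative of $\Phi$ in a direction $z$ is the variance of a random variable with values in $\{\pm z_j\}$, so it is at most $\|z\|_\infty^2$. Hence
$$\Phi(G_k)\le\Phi(G_{k-1})+\xi_kv_k/\lambda+\xi_k^2/2.$$
Moreover, $\sum_k\xi_ku_k=G_N'w^*\le\lambda\|G_N\|_\infty\le\lambda\Phi(G_N)$. Summing over $k$ and using (A.4),
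$$
\sum_k\xi_k\Delta_k\le\lambda\Big(L+\tfrac12\sum_k\xi_k^2\Big)\le\lambda\left(\tfrac32L+Q\right).
$$
Together with (A.3) and (A.4), this yields
$$R\le\lambda\left(\tfrac72L+3Q\right)\le8\lambda L+6\lambda hR.$$
Since $6\lambda h\le1/2$, we obtain $R\le16\lambda L$. Then (A.3) gives $Q\le5L$.

**Step 4.** (Conclusion.) Decompose
$$
\hat\tau-\tau=\Big(\frac1N\sum_k\gamma_kZ_k-\bar a\Big)'w^*+\frac1N\sum_k\gamma_k(\varphi_k-\mu_k)+\frac1N\sum_k\gamma_k(\mu_k-\Delta_k).
$$
In absolute value, the first term is at most $3\lambda h$ by (3.1). The second is at most $b(Q+L)/N\le6h$ by (A.4). The third is at most $2bR/N\le32\lambda h$ by Lemma 2.1. The total is at most $35(1+\lambda)h$, and the failure probability is at most $(2m+5)e^{-L}\le7me^{-L}$. ∎

### A.7. Proofs of Theorem 4.1 and Corollary 4.1

In (4.1), the vector $Z$ determines $X_{-i}$, and $(Y,Z)$ determines $X$. Take $\alpha=\rho_{S\setminus\{i\}}$. By Lemma 2.2,
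$$\mathrm E[\alpha X_V]=\mathrm E[\partial_{S\setminus\{i\}}x_V],\qquad|\alpha|\le K^d,\qquad\mathrm E\alpha^2\le K^d\,\mathrm E|\alpha|=K^d.$$
So Assumption 3.2 holds with $A=4K^d$, and the target is $\bar a'w^*=\bar\beta_S$. Apply Theorem 3.1 and Remark 3.1, with $KA=4e^{2t\lambda}$. A union bound over the at most $p^t$ sets $S$ gives failure probability at most $7p^{t+d}e^{-L}\le\delta$. This proves the theorem.

For the corollary, take $\epsilon=\eta/3$. Every maximal $S$ has $|\bar\beta_S|\ge\eta$, so it is selected. Every selected $S$ has $\bar\beta_S\ne0$, so it lies in a maximal set. ∎

### A.8. Proof of Theorem 4.2

**Step 1.** (The case $p^{t-s}\le D^2$.) Fix $S$ with $|S|=s$. Take the constant loading $a_V=1\{V=S\setminus\{i\}\}$, so that $\tau=\theta_S$. Let
$$
\alpha=\sum_{T\supseteq S,\ |T|\le t}c_{T\setminus S}(P)\,\rho_{T\setminus\{i\}}.
$$
For $i\in T$ and $i\notin V$, we have $\partial_{T\setminus\{i\}}x_V=\partial_Tx_{V\cup\{i\}}$. Lemmas 2.2 and 2.4 therefore give
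$$
\mathrm E[\alpha X_V]=\sum_{T\supseteq S,\ |T|\le t}c_{T\setminus S}(P)\,\mathrm E[\partial_Tx_{V\cup\{i\}}]=a_V.
$$
The sum defining $\alpha$ has at most $p^{t-s}$ terms. Its coefficients are bounded by $C$, and the sets $T\setminus\{i\}$ are distinct. Hence $|\alpha|\le CK^dp^{t-s}$ by Lemma 2.2, and $\mathrm E\alpha^2\le CK^dp^{t-s}$ by Lemma 2.3. Assumption 3.2 thus holds with $A=CK^dp^{t-s}$. Theorem 3.1, Remark 3.1 and a union bound over $S$ finish this case.

**Step 2.** (The case $D^2<p^{t-s}$.) Apply Theorem 4.1 with accuracy $\epsilon'=c\epsilon/D$. Put $\tilde\beta_T=\hat\beta_T1\{|\hat\beta_T|>\epsilon'\}$. On the event of that theorem,
$$|\tilde\beta_T-\bar\beta_T|\le2\epsilon'\,1\{\bar\beta_T\ne0\}.$$
With $\nu_N$ the empirical measure, define
$$\hat\theta_S=\sum_{T\supseteq S,\ |T|\le t}c_{T\setminus S}(\nu_N)\,\tilde\beta_T.$$
By Lemma 2.4, the same sum with $\bar\beta_T$ in place of $\tilde\beta_T$ equals $\theta_S$.

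If $T\supseteq S$ and $\bar\beta_T\ne0$, then $T$ is contained in one of the at most $D$ sets $V\ni i$ with $\theta_V\ne0$. There are at most $2^tD$ such $T$. Thus $|\hat\theta_S-\theta_S|\le CD\epsilon'$, which is at most $\epsilon$ for small enough $c$. ∎

### A.9. Proofs of Theorem 5.1 and Corollary 5.1

Here constants may depend on $t$ and $\lambda_0=\min(\lambda,1)$. Put $r=t-s$.

**Step 1.** (Null and alternatives.) Let $P_0$ be the product law with all fields equal to $\lambda-\lambda_0/2$, and let $\theta^0$ be its parameter vector. The mean $\mu_0$ and variance $v_0$ of a spin satisfy
$$\mu_0\ge\tanh(\lambda_0/2),\qquad v_0\le4e^{1-2\lambda}.$$
Put $\tilde x_T=\prod_{j\in T}(x_j-\mu_0)$. Note that $\mathrm E_0|X_j-\mu_0|^n\le2^{n-2}v_0$ for $n\ge2$.

Given $t$ disjoint blocks of vertices, a *transversal* is a set with one vertex in each block. Let $S$ contain one vertex from each of the first $s$ blocks. Let $\mathcal A$ be a family of $\ell$ transversals containing $S$. Define
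$$
f_{\mathcal A}=\vartheta\sum_{T\in\mathcal A}\tilde x_T,\qquad \vartheta=\frac{3\epsilon}{\ell\mu_0^r},\qquad \mathcal L_{\mathcal A}=\frac{dP_{\mathcal A}}{dP_0}=\frac{e^{f_{\mathcal A}}}{\mathrm E_0e^{f_{\mathcal A}}}.
$$
For $\epsilon\le c$, we have $\|f_{\mathcal A}\|_1\le2^t\ell\vartheta\le\lambda_0/2$. Hence $P_{\mathcal A}$ obeys (1.2). It is $2^{t-1}\ell$-sparse, and its coefficient at $S$ differs from $\theta_S^0$ by $\ell\vartheta\mu_0^r=3\epsilon$.

Let $\mathcal L$ be the likelihood ratio, with respect to $P_0^N$, of any mixture of $D$-sparse laws $P_{\mathcal A}^N$. The event $\{\max_{|S|=s}|\hat\theta_S-\theta_S^0|>\epsilon\}$ has probability at most $\delta$ under $P_0^N$ and at least $1-\delta$ under the mixture. By the Cauchy–Schwarz inequality,
$$
\mathrm E_0\mathcal L^2\ge\frac{(1-\delta)^2}\delta\ge\frac9{16\delta}\ge\frac94. \tag{A.5}
$$
Also, $\mathrm E_0\mathcal L^2$ is the average of $(\mathrm E_0\mathcal L_{\mathcal A}\mathcal L_{\mathcal A'})^N$ over two independent draws from the mixture.

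**Step 2.** (Correlation of two alternatives.) Let $\mathcal A,\mathcal A'$ be families of $\ell$ transversals of the same blocks. We show that
$$
(\mathrm E_0\mathcal L_{\mathcal A}\mathcal L_{\mathcal A'})^N\le e^{\kappa(|\mathcal A\cap\mathcal A'|+1)},\qquad \kappa:=\frac{CN\epsilon^2e^{-2t\lambda}}{\ell^2}. \tag{A.6}
$$
Let $F=\sum_Tq_T\tilde x_T$ be any of $f_{\mathcal A}$, $f_{\mathcal A'}$ and $f_{\mathcal A}+f_{\mathcal A'}$. Then $|F|\le1$ and $0\le q_T\le2\vartheta$, and at most $2\ell$ of the $q_T$ are nonzero.

A product of terms $\tilde x_T$ has mean zero if some vertex occurs in it exactly once. For two or three transversals, this happens unless they all coincide. With $m_3=\mathrm E_0(X_j-\mu_0)^3$, it follows that
$$\mathrm E_0F=0,\qquad\mathrm E_0F^2=v_0^t\sum_Tq_T^2,\qquad\mathrm E_0F^3=m_3^t\sum_Tq_T^3.$$
A quadruple of transversals contributes only if, in each block, its vertices coincide or form two pairs. Its moment is then at most $(4v_0)^t$. The number of such quadruples is the fourth moment of $\sum_{T:q_T\ne0}x_T$ under uniform signs, which is at most $9^t(2\ell)^2$ by Lemma A.2. Since $\ell\vartheta\le1$,
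$$\mathrm E_0F^4\le C\vartheta^4\ell^2v_0^t\le C\vartheta^2v_0^t.$$

Now $y=\mathrm E_0e^F-1$ satisfies $0\le y\le\mathrm E_0F^2$, so $|\log(1+y)-y|\le y^2\le\mathrm E_0F^4$. Taylor's formula gives
$$
\log\mathrm E_0e^F=\frac{v_0^t}2\sum_Tq_T^2+\frac{m_3^t}6\sum_Tq_T^3+O(\vartheta^2v_0^t).
$$
Combining the three choices of $F$,
$$
\log\mathrm E_0\mathcal L_{\mathcal A}\mathcal L_{\mathcal A'}=|\mathcal A\cap\mathcal A'|\,(\vartheta^2v_0^t+\vartheta^3m_3^t)+O(\vartheta^2v_0^t).
$$
Since $|m_3|\le2v_0$, $\vartheta\le1$ and $\vartheta^2v_0^t\le C\epsilon^2e^{-2t\lambda}/\ell^2$, this proves (A.6).

**Step 3.** (Part (a).) Take $t$ blocks of size $J=\lfloor p/t\rfloor\ge2$. Choose disjoint sets $S_1,\dots,S_J$, each with one vertex in each of the first $s$ blocks. Let $\mathcal A_j$ consist of all $\ell=J^r$ transversals containing $S_j$, and mix uniformly over $j$. If $s=t$, then $\ell=1$, so these laws are $2^{t-1}$-sparse.

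The families $\mathcal A_j$ are disjoint, so (A.6) gives
$$\mathrm E_0\mathcal L^2\le e^\kappa+J^{-1}e^{2\kappa\ell}.$$
If $r=0$, different alternatives involve disjoint vertices, and the first term may be replaced by $1$. By (A.5), one of the two terms is at least $9/(32\delta)$. This number exceeds one, and its logarithm is at least $c\log(1/\delta)$.

If it is the first term, then $r\ge1$ and $\kappa\ell\ge cJ\log(1/\delta)$. If it is the second, then $2\kappa\ell\ge\log J+c\log(1/\delta)$. In both cases, $\kappa\ell\ge c\log(p/\delta)$. Since $\ell\ge cp^r$, the definition of $\kappa$ gives (a).

**Step 4.** (Part (b).) Put
$$
M_0=\Big(\frac p{2t}\Big)^r,\qquad \ell=\big\lfloor\min(2^{1-t}D,\sqrt{M_0})\big\rfloor,\qquad J=\big\lfloor(M_0/\ell^2)^{1/(r+1)}\big\rfloor.
$$
Then $\ell\ge1$ and $1\le J\le p/(2t)$. Form $J$ disjoint groups of vertices, each made of $t$ blocks of size $\lfloor p/(tJ)\rfloor$. In group $j$, fix a set $S_j$ with one vertex in each of the first $s$ blocks. The number of transversals containing $S_j$ is
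$$M=\lfloor p/(tJ)\rfloor^r\ge M_0/J^r\ge\ell^2J.$$

Draw $j$ uniformly, and then draw a uniform family of $\ell$ transversals containing $S_j$. The resulting laws are $D$-sparse. Likelihood ratios from different groups are independent under $P_0$. By (A.6) and Lemma A.3,
$$
\mathrm E_0\mathcal L^2\le1-\frac1J+\frac{e^\kappa}J\exp\Big(\frac{e^\kappa-1}J\Big).
$$
If $e^\kappa\le1+J/4$, the right side is at most $\frac54e^{1/4}<2$, contradicting (A.5). Therefore
$$\kappa\ge\log(1+J/4)\ge c\{1+\log(M_0/\ell^2)\}\ge c\log(e+p^r/D^2).$$
Since $\ell^2\ge c\min(D^2,p^r)$, part (b) follows.

**Step 5.** (Corollary 5.1.) Use the construction of Step 3 with $s=t$ and $3\epsilon=\eta$. For $\eta\le c$, the null and all alternatives are $\eta$-identifiable. The null graph is empty, while each alternative graph contains a clique on $t$ vertices. The event that the estimated graph is nonempty therefore yields (A.5), and Step 3 gives the stated bound. ∎
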